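# Fully Bayesian Estimation Under Informative Sampling Without Asymptotic Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** León-Novelo and Savitsky model a survey response jointly with its inclusion probability. They state that the resulting posterior contracts when pairwise inclusion probabilities nearly factor and the sampling fraction is constant. We keep their three conditions on the model and prior, applied to the sample densities, and replace their four remaining conditions by one. It bounds a likelihood ratio statistic that involves only the design variables of the sampled units. The contraction radius then does not depend on the design. For lognormal inclusion probabilities and an arbitrary response model, we show that the statistic is of order $\log n$. This holds for every size-based design with a bounded design effect, and for systematic sampling from a sorted or an unsorted list. For lognormal sizes we also show that a bound on the statistic is necessary, even for consistency. A counterexample shows that the original statement is false when the model for the inclusion probabilities is unrestricted.

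## 1 Introduction

An analyst who wishes to estimate a population model often has only a survey sample in which the chance of selection is related to the response. León-Novelo and Savitsky (2019), LS below, model the response and the inclusion probability together. Bayes rule turns this model into a density for a sampled unit, and the prior is updated by the product of these densities. When inclusions are dependent, the product is not the likelihood of the sample. One must therefore ask for which designs the posterior finds the truth.

Theorem 2 of LS asserts contraction under three conditions (A1)–(A3) on the model and prior, and four more:

- (A4) The modeled mean inclusion probability is bounded below.
- (A5) The pairwise inclusion probabilities satisfy $\pi_{ij}/(\pi_i\pi_j)=1+O(1/N)$.
- (A6) The sampling fraction is constant.
- (A7) The modeled mean inclusion probability is within $O(1/N)$ of the true one.

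These conditions exclude small sampling fractions and systematic sampling. They are also not sufficient, as Section 4.3 shows.

We replace (A4)–(A7) by a condition on one statistic $\Delta$, which measures how well the design variables in the sample fit their intended distribution. Let $n$ be the nominal sample size and $\xi$ the rate in (A1)–(A3). We prove three results.

1. If $\Delta=o_P(n\xi^2)$, the posterior contracts at rate $\xi$, with a constant that is free of the design (Theorem 2).
2. For the lognormal weight models of LS, with the variance bounded away from zero, $\Delta=O_P(\log n)$ however large the response model is. This holds under a weakening of (A5), and also under systematic sampling (Theorem 4). We treat several design variables, strata and Lipschitz weight models as well.
3. For lognormal sizes, the order of $\Delta$ determines exactly which designs give contraction, down to the scale $\log^2n$ (Theorem 6).

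### 1.1 Review of Theory for Informative Sampling

Earlier results fall into three groups. The first concerns the sample likelihood of Pfeffermann, Krieger and Rinott (1998) in finite-dimensional models. Bonnéry, Breidt and Coquet (2018) study its maximizer. Morikawa, Kim and Chang (2026) give a Bernstein–von Mises theorem for a posterior with a parametric weight model.

The second group concerns general models under pairwise conditions. Savitsky and Toth (2016) use (A5) for the sampling-weighted pseudo posterior, and LS adapt their argument. Williams and Savitsky (2020) allow $O(N)$ pairs not to factor. This admits systematic sampling within blocks of bounded size, but not along the whole list.

The third group uses empirical process theory, beginning with Han and Wellner (2021). Popov (2026) showed that their design conditions are insufficient, and added conditional sub-Gaussianity of the inclusion indicators. Han (2026) instead requires that half of the indicators say little about another one. Both bound the inclusion probabilities away from zero. Neither condition covers systematic sampling from a sorted list, which has only two possible samples when all $\pi_i=1/2$.

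Like Popov, we condition on the design variables, so that the design acts only on conditional means. Our argument needs no exponential inequality for the design, because the weight model confines all the relevant conditional means to one small class. The outline of the contraction proof is that of Ghosal, Ghosh and van der Vaart (2000), with tests in the style of Birgé (1983).

Section 2 describes the estimator and the weight models. Section 3 states the main result, and Section 4 applies it to sampling designs. Section 5 is a discussion. Proofs are in the Supplementary Material.

## 2 Fully Bayesian Estimator and Its Weight Model

Populations are indexed by $\nu\to\infty$, which we usually suppress. A population consists of $N$ independent pairs $(Y_i,Z_i)$ with law $P_0$. Their density $p_0=p_{\lambda_0}$ belongs to a model $\{p_\lambda:\lambda\in\Lambda\}$ of densities with respect to a product measure $dy\,dz$.

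The variable $Z_i$ holds what the design knows about unit $i$, and determines a number $\pi_i=\pi_\nu(Z_i)>0$. We assume throughout that the inclusion indicators $\delta=(\delta_1,\dots,\delta_N)$ satisfy

$$
\delta\perp(Y_1,\dots,Y_N)\mid(Z_1,\dots,Z_N),\qquad \Pr(\delta_i=1\mid Z_1,\dots,Z_N)=\min(\pi_i,1).\tag{1}
$$

For sampling with probability proportional to size, $Z_i$ is the log size and $\pi_i=\rho_\nu e^{Z_i}$. Put $S=\{i:\delta_i=1\}$ and $n=NP_0\pi$, and let $n\to\infty$.

The sample density and the fully Bayesian posterior for a prior $\Pi$ are

$$
q_\lambda=\frac{\pi p_\lambda}{P_\lambda\pi},\qquad 
\Pi(\mathcal B\mid S)=\frac{\int_{\mathcal B}\prod_{i\in S}q_\lambda(Y_i,Z_i)\,d\Pi(\lambda)}{\int_\Lambda\prod_{i\in S}q_\lambda(Y_i,Z_i)\,d\Pi(\lambda)} .
$$

Covariates on which the likelihood conditions are treated as part of $y$. Their sample marginal is held at its true value, which cancels from the posterior.

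Write $Q_0$ for the law with density $q_0$, and $m_0=\int q_0\,dy$ for its $Z$-marginal. Put

$$
\ell_\lambda=\log(q_\lambda/q_0),\qquad h^2(\lambda,\lambda')=\iint(\sqrt{q_\lambda}-\sqrt{q_{\lambda'}})^2 .
$$

Let $\mathcal M$ be a convex set of probability densities for $Z$. For $F(y,z)\ge0$, write $F\prec c$ if $\int F\,dy\le c\,m$ almost everywhere for some $m\in\mathcal M$. By convexity, such relations can be added.

We say that $\mathcal M$ *dominates the model* if the following hold for all $\lambda,\lambda'$ and $0<t\le1$, the last whenever $Q_0\ell_\lambda^2<\infty$:

$$
\begin{aligned}
\tfrac14(\sqrt{q_\lambda}+\sqrt{q_{\lambda'}})^2&\prec1-\tfrac14h^2(\lambda,\lambda'),&&\text{(M1)}\\
(2\sqrt{q_\lambda}-\sqrt{q_{\lambda'}})^2&\prec1+8h^2(\lambda,\lambda'),&&\text{(M2)}\\
(1-t\ell_\lambda+t^2\ell_\lambda^2)\,q_0&\prec1-tQ_0\ell_\lambda+4t^2Q_0\ell_\lambda^2.&&\text{(M3)}
\end{aligned}
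$$

The left sides have integrals $1-h^2/4$, $1+2h^2$ and $1-tQ_0\ell_\lambda+t^2Q_0\ell_\lambda^2$. Every model is therefore dominated by the convex hull of their normalized marginals. For common weight models there is a small dominating class that does not depend on the response model.

**Theorem 1.** *In each of the following cases, $\mathcal M$ dominates the model.*

*(a) (Strata.) $Z$ takes $H=H_\nu$ real values, and $\mathcal M$ consists of all distributions on them.*

*(b) (Lipschitz weight model.) $Z\in[0,1]$, and each $q_\lambda(y,\cdot)$ is zero or has a $B$-Lipschitz logarithm. Here $\mathcal M=\{m:4\int\{(\sqrt m)'\}^2\le25B^2\}$.*

*(c) (Normal weight model.) $Z\in\mathbb R^d$ and, for a fixed $\tau>0$,*

$$
q_\lambda(y,z)=f_\lambda(y)\,\mathrm{normal}\big(z\mid\mu_\lambda(y),\Sigma_\lambda(y)\big),\qquad\Sigma_\lambda(y)\succeq2\tau^2I .
$$

*Here $\mathcal M=\mathcal M_\tau$ is the set of all mixtures $\phi_\tau*G$, where $\phi_\tau$ is the $\mathrm{normal}(0,\tau^2I)$ density and $G$ is a probability measure.*

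The functions $f_\lambda$ and $\mu_\lambda$ in (c) are arbitrary. Suppose that $\pi=\rho e^Z$ and that $Z\mid y$ is $\mathrm{normal}(\mu,\sigma^2)$ in the population. Then $Z\mid y$ is $\mathrm{normal}(\mu+\sigma^2,\sigma^2)$ in the sample. So (c) contains the lognormal models of Theorem 1 of LS, provided the prior keeps $\sigma$ away from zero.

## 3 Posterior Consistency

### 3.1 Set-up

Fix a class $\mathcal M$ that dominates the model, and define

$$
\Delta=\sup_{m\in\mathcal M}\ \sum_{i\in S}\log\frac{m(Z_i)}{m_0(Z_i)} .
$$

We assume that $\Delta$ is measurable, as it is for the classes of Theorem 1. It does not involve the responses. For $\mathcal M_\tau$, it is the likelihood ratio statistic of the mixture estimator of Kiefer and Wolfowitz (1956), applied to the sampled design variables.

### 3.2 Main Result

Let $\xi=\xi_\nu\to0$ with $n\xi^2\to\infty$. Let $C>0$ be fixed, and let $\Lambda_N\subset\Lambda$. The model and prior may depend on $\nu$. We write $\mathcal N$ for covering numbers.

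**(A1)** (Local entropy)

$$\sup_{\varepsilon>\xi}\log\mathcal N\big(\varepsilon/36,\{\lambda\in\Lambda_N:h(\lambda,\lambda_0)<\varepsilon\},h\big)\le n\xi^2 .$$

**(A2)** (Prior mass outside the sieve)

$$\Pi(\Lambda\setminus\Lambda_N)\le\exp\{-2(1+2C)n\xi^2\}.$$

**(A3)** (Prior mass near the truth)

$$\Pi\big(-Q_0\ell_\lambda\le\xi^2,\ Q_0\ell_\lambda^2\le\xi^2\big)\ge\exp(-Cn\xi^2).$$

**(B)** (Fit of the sampled design variables)

$$|S|/n\to1\quad\text{and}\quad\Delta/(n\xi^2)\to0\quad\text{in probability}.$$

The first three conditions are those of LS, written for $q_\lambda$ and $n$. They are what one would check for $n$ independent draws from $q_0$. Probabilities and expectations refer jointly to the population and the design.

**Theorem 2.** *Assume (A1)–(A3), and put $M^2=15(C+4)$. For $0<t\le\min(1/22,\sqrt C)$ let*

$$\Omega_t=\big\{\Delta\le t^2n\xi^2,\ \big||S|/n-1\big|\le t\big\}.$$

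*Then*

$$
\mathbb E\,\Pi\big(h(\lambda,\lambda_0)\ge M\xi\mid S\big)\le\Pr(\Omega_t^c)+2t+5e^{-t^2n\xi^2}.\tag{2}
$$

*Under (B), the left side tends to zero.*

The theorem places no lower bound on the inclusion probabilities or on the sampling fraction. The next result converts its conclusion to the Hellinger distance $h_P$ between population densities.

**Proposition 3.** *We have $h_P(\lambda,\lambda_0)\le K\,h(\lambda,\lambda_0)$, for a constant $K$, in either of the following cases:*

*(i) $\pi/P_0\pi$ is bounded away from zero.*

*(ii) $\pi=\rho e^Z$, the weight model is normal, and all $(\mu_\lambda(y),\Sigma_\lambda(y))$ lie in a fixed compact subset of $\mathbb R\times(0,\infty)$.*

In case (ii) the raw weights are unbounded. This supports the suggestion of LS that the rate is governed by the smoothed inclusion probabilities.

## 4 Application to Sampling Designs

### 4.1 Designs That Satisfy Condition (B)

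We suppose here that truncation at one in (1) is negligible:

$$
n\,Q_0(\pi>1)\to0.\tag{3}
$$

This is automatic if $\pi\le1$. For lognormal sizes it holds when $n/N\le n^{-\epsilon}$ for some $\epsilon>0$. It also forces $n/N\to0$ in that case, which (A4) of LS does not allow.

We consider three kinds of design. Each property is required only on the event $\Omega^*=\{\max_i\pi_i\le1\}$, and $D$ is a constant.

**(D1)** (Bounded design effect) For all real $a_1,\dots,a_N$,

$$\operatorname{Var}\Big(\sum_i\delta_ia_i\ \Big|\ Z_1,\dots,Z_N\Big)\le D\sum_i\pi_ia_i^2 .$$

**(D2)** (Balance along a sorted list) $Z$ is real, and $\big|\sum_{i:Z_i\le z}(\delta_i-\pi_i)\big|\le D$ for all $z$.

**(D3)** (Systematic sampling from an unsorted list) $\delta_i=\lfloor V_i\rfloor-\lfloor V_{i-1}\rfloor$, where $V_i=V_0+\pi_1+\dots+\pi_i$ and $V_0$ is an independent uniform variable on $[0,1]$. Also $\pi_i=\rho_\nu W_i$, where $W_i$ has a fixed Lebesgue density and a finite third moment.

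By the Cauchy–Schwarz inequality, (A5) of LS implies (D1). So does the version of (A5) that exempts pairs within blocks of bounded size, since $|\pi_{ij}-\pi_i\pi_j|\le\sqrt{\pi_i\pi_j}$. The systematic design of Madow (1949), run on a list sorted by $Z$, satisfies (D2) with $D=1$.

For normal weight models we take $m_0$ fixed, with Gaussian tails: for some $c>0$,

$$
z^{\top}\nabla\log m_0(z)\le-c|z|^2\quad\text{for all large }|z|.\tag{4}
$$

This holds for any mixture of normal densities whose means and covariances lie in a compact set. In particular, it holds for the linear, spline and probit models of LS with bounded covariates.

**Theorem 4.** *Assume (3) and one of (D1)–(D3). Then $|S|/n\to1$ in probability. In the three cases of Theorem 1, with $B$ fixed in (b) and with (4) in (c),*

$$
\text{(a) }\Delta=O_P(H),\qquad\text{(b) }\Delta=O_P(n^{1/3}),\qquad\text{(c) }\Delta=O_P(\log^dn).
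$$

For independent standard normal data, Jiang and Zhang (2019) obtain a bound of order $\log n$ for a statistic of type (c).

**Corollary 5.** *Consider a lognormal weight model with variance bounded away from zero, and any response model. Let the design use the population only through the sizes. Assume (3), (4) and one of (D1)–(D3). If (A1)–(A3) hold and $n\xi^2/\log n\to\infty$, then*

$$\mathbb E\,\Pi\big(h(\lambda,\lambda_0)\ge M\xi\mid S\big)\to0 .$$

This follows from Theorems 1, 2 and 4. They give the same conclusion for every model on $H=o(n\xi^2)$ strata, and for every Lipschitz weight model when $n^{1/3}\xi\to\infty$.

### 4.2 Necessity of the Condition

Write $\Delta_\tau$ for the statistic of the class $\mathcal M_\tau$.

**Theorem 6.** *Let $\pi=\rho_\nu e^Z$, where $Z$ has a fixed normal law with variance $\sigma_Z^2$. Take any sequence of designs satisfying (1), with $|S|/n\to1$ in probability. Let $\log^2n\le b_\nu=o(n)$. The following are equivalent.*

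*(i) $\Delta_\tau=O_P(b_\nu)$ for every $\tau\in(0,\sigma_Z)$.*

*(ii) For every response, normal weight model and prior satisfying (A1)–(A3) with $n\xi^2/b_\nu\to\infty$, we have $\mathbb E\,\Pi(h(\lambda,\lambda_0)\ge M\xi\mid S)\to0$.*

*(iii) In all the cases of (ii), $\mathbb E\,\Pi(h(\lambda,\lambda_0)\ge\epsilon\mid S)\to0$ for every fixed $\epsilon>0$.*

A design thus either gives the independent-sampling rate in all of these models, or makes the posterior inconsistent in one of them.

### 4.3 A Counterexample Under Pairwise Independence

Theorem 2 of LS does not hold for unrestricted weight models. Let $Z$ be uniform on $[0,1]$, let $\pi=(1+Z)/4$, and let $Y\mid Z\sim\mathrm{normal}(Z,1)$.

Let $w_k(z)=(-1)^{\langle k,z\rangle}$ be the Walsh functions, where $\langle k,z\rangle$ is the inner product of the binary digits. The model consists of the truth, indexed by $k=0$, and the laws in which $Z$ has density $1+w_k/2$ and $Y\mid Z$ is unchanged. Here $k$ runs over the integers with at least two binary ones.

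For such $k$ we have $\int w_k=\int zw_k=0$. Hence $P_k\pi=3/8$ throughout the model, and (A4) and (A7) hold. Take $\Pi(k)\propto(k+1)^{-8}$. Conditions (A1)–(A3) of LS hold with $\Lambda_N=\{k<N\}$, $N\xi^2=\log N$ and $C=1$.

The design uses the classical parity construction of pairwise independent bits. Choose $r$ with $N^3\le2^r<2N^3$. With probability tending to one, the first $r$ digits of $Z_1,\dots,Z_N$ form distinct nonzero vectors. In that case draw $\kappa$ uniformly from $\{0,\dots,2^r-1\}$. Select each unit with $w_\kappa(Z_i)=1$ independently with probability $2\pi_i$, and select no others. Otherwise use Poisson sampling.

In both cases the inclusion probabilities are $\pi_i$, and $\pi_{ij}=\pi_i\pi_j$. So (A5) and (A6) hold, with $|S|/N\to3/8$ in probability.

With probability tending to one, $\kappa$ indexes an alternative in the model, and its likelihood ratio is $(3/2)^{|S|}$. The posterior mass of the truth is then at most $(2N^3)^8(2/3)^{|S|}$, which tends to zero. All alternatives are at the same positive Hellinger distance from the truth. The weighted distance used by LS differs from this distance by a factor tending to one. The posterior is therefore inconsistent.

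## 5 Discussion

A model for the inclusion probabilities limits the ways in which a design can mislead the posterior. With normal noise between the response and the log size, it is enough that the sampled sizes fit their intended law against normal mixtures. Pairwise conditions and systematic sampling both ensure this.

The results have limits. Population units are independent, and every population variable that the design uses must be included in $Z$. In the normal case, the variance must be bounded below on the support of the prior, so the half-normal prior of LS has to be truncated. Necessity is proved only for lognormal sizes and $b_\nu\ge\log^2n$, and its proof uses the prior mass that (A2) permits outside the sieve. We make no claim about the coverage of credible sets.

# Supplementary Material

Section S1 proves Theorem 1 and Proposition 3. Sections S2, S3 and S4 prove Theorems 2, 4 and 6.

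We write $\mathbb Sf=\sum_{i\in S}f(Y_i,Z_i)$, $\mathbb G=\mathbb S-nQ_0$ and $\|f\|^2=Q_0f^2$. The constant $K$ may change from line to line. By (1),

$$
\mathbb E\,\mathbb Sf\le nQ_0f\qquad\text{for }f\ge0.\tag{5}
$$

## S1 Proofs of Theorem 1 and Proposition 3

**Case (a).** Every normalized marginal belongs to $\mathcal M$.

**Case (b).** Put $\mathcal I(F)=4\iint(\partial_z\sqrt F)^2$. This Fisher information is convex and homogeneous of degree one, and it does not increase when $y$ is integrated out. It suffices to show that $\mathcal I(F)\le25B^2\iint F$ for the three left sides $F$.

We have $|\partial_z\sqrt{q_\lambda}|\le B\sqrt{q_\lambda}/2$. In (M1), this gives $\mathcal I(F)\le B^2$, while $\iint F\ge1/2$. In (M2), it gives $\mathcal I(F)\le9B^2$, while $\iint F\ge1$. In (M3), we have $|\partial_z\ell_\lambda|\le2B$ and $|2x-1|\le2(1-x+x^2)$, so $|\partial_z\log F|\le5B$.

**Case (c).** For fixed $y$, each of $q_\lambda$, $q_{\lambda'}$ and $\sqrt{q_\lambda q_{\lambda'}}$ is a nonnegative multiple of a normal density with covariance at least $2\tau^2I$. This proves (M1).

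Define $\tilde q_\lambda$ by replacing $\Sigma_\lambda$ with $\Sigma_\lambda-\tau^2I$. Then $q_\lambda=\phi_\tau*\tilde q_\lambda$, with convolution in $z$. The Cauchy–Schwarz inequality gives $\phi_\tau*\sqrt{\tilde q_\lambda\tilde q_{\lambda'}}\le\sqrt{q_\lambda q_{\lambda'}}$. Hence

$$
(2\sqrt{q_\lambda}-\sqrt{q_{\lambda'}})^2\le\phi_\tau*(2\sqrt{\tilde q_\lambda}-\sqrt{\tilde q_{\lambda'}})^2\prec1+2\tilde h^2,
$$

where $\tilde h$ is the Hellinger distance between $\tilde q_\lambda$ and $\tilde q_{\lambda'}$. To obtain (M2), we show that $\tilde h^2\le4h^2$.

The Hellinger affinity $\alpha$ of two normal densities satisfies

$$
-\log\alpha=\tfrac18(\mu-\mu')^\top\Sigma_{1/2}^{-1}(\mu-\mu')+\tfrac14\int_0^1\min(u,1-u)\operatorname{tr}\big[\{\Sigma_u^{-1}(\Sigma'-\Sigma)\}^2\big]\,du,
$$

where $\Sigma_u=(1-u)\Sigma+u\Sigma'$. The second term is the usual log-determinant term, written with Taylor's formula.

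Subtracting $\tau^2I$ leaves $\Sigma'-\Sigma$ unchanged and at most doubles $\Sigma_u^{-1}$ in the semidefinite order. The new affinity therefore satisfies $\tilde\alpha\ge\alpha^4$, so $1-\tilde\alpha\le4(1-\alpha)$. The claim now follows from

$$
h^2=\int(\sqrt{f_\lambda}-\sqrt{f_{\lambda'}})^2\,dy+2\int\sqrt{f_\lambda f_{\lambda'}}\,\{1-\alpha(y)\}\,dy\tag{6}
$$

and the same identity for $\tilde h$.

For (M3), realize $Q_0$ by drawing $(Y,U)$ from $\tilde q_0$ and adding $\mathrm{normal}(0,\tau^2I)$ noise to $U$ to obtain $Z$. Given $y$, choose axes that diagonalize $\Sigma_{\lambda_0}(y)$. The coordinate pairs $(U_l,Z_l)$ are then independent and normal, with correlations $\varrho_l\ge2^{-1/2}$.

For standardized Hermite polynomials, $\mathbb E[H_j(U_l)\mid Y,Z]=\varrho_l^jH_j(Z_l)$. The function $\ell_\lambda(y,\cdot)$ is a polynomial of degree at most two. Divide each of its Hermite coefficients by the corresponding product of correlations, which is at least $1/2$. This gives a function $\tilde\ell(Y,U)$ with

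$$\mathbb E[\tilde\ell\mid Y,Z]=\ell_\lambda,\qquad\mathbb E\tilde\ell^2\le4Q_0\ell_\lambda^2.$$

By Jensen's inequality,

$$
(1-t\ell_\lambda+t^2\ell_\lambda^2)q_0\le\phi_\tau*\{(1-t\tilde\ell+t^2\tilde\ell^2)\tilde q_0\}.
$$

The function in braces is nonnegative and has integral at most $1-tQ_0\ell_\lambda+4t^2Q_0\ell_\lambda^2$. This proves (M3). ∎

**Proof of Proposition 3.** Nonzero vectors satisfy $\big|u/|u|-v/|v|\big|\le2|u-v|/|v|$. Taking $u=\sqrt{q_\lambda/\pi}$ and $v=\sqrt{q_0/\pi}$ in $L_2$ gives

$$h_P^2\le4\iint\frac{P_0\pi}{\pi}(\sqrt{q_\lambda}-\sqrt{q_0})^2 .$$

This proves case (i).

In case (ii), $P_0\pi/\pi\le Ke^{-z}$. Let $k_\lambda$ and $k_0$ be the two normal densities of $Z$ given $y$. The integral over $z$ is at most

$$K(\sqrt{f_\lambda}-\sqrt{f_0})^2+K\min(f_\lambda,f_0)\int e^{-z}(\sqrt{k_\lambda}-\sqrt{k_0})^2\,dz .$$

On a compact parameter set, the last integral is at most a constant times the squared distance between the parameters. That in turn is at most $K\{1-\alpha(y)\}$. Now use (6). ∎

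## S2 Enabling Lemmas and Proof of Theorem 2

Given all the $Z_i$ and $\delta$, the responses are independent with densities $q_0(\cdot,Z_i)/m_0(Z_i)$. Therefore, for $F\ge0$,

$$
Fq_0\prec c\quad\Longrightarrow\quad\mathbb E\Big[\prod_{i\in S}F(Y_i,Z_i)\ \Big|\ Z_1,\dots,Z_N,\delta\Big]\le c^{|S|}e^{\Delta}.\tag{7}
$$

We may assume $n\xi^2\ge1$, since otherwise (2) is trivial.

**Lemma 7.** *Under (A1) and (A2), there is a test $\varphi\in\{0,1\}$ with $\mathbb E\,1_{\Omega_t}\varphi\le2e^{-2n\xi^2}$ and*

$$
\mathbb E\Big[1_{\Omega_t}(1-\varphi)\int_{h(\lambda,\lambda_0)\ge M\xi}e^{\mathbb S\ell_\lambda}\,d\Pi\Big]\le e^{-(C+3)n\xi^2}+e^{-(2+3C)n\xi^2}.
$$

*Proof.* For $j\ge0$, put $\varepsilon=2^jM\xi$ and consider the shell $\{\lambda\in\Lambda_N:\varepsilon\le h(\lambda,\lambda_0)<2\varepsilon\}$. By (A1), the shell contains at most $e^{n\xi^2}$ centers $\lambda_1$ such that each of its points $\lambda$ is within $\varepsilon/9$ of a center.

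For such a pair, write $a=\sqrt{q_0}$, $b=\sqrt{q_{\lambda_1}}$, $c=\sqrt{q_\lambda}$ and $\psi=(a+b)/(2a)$. The Cauchy–Schwarz inequality gives

$$(2c)^2\le\{(2c-b)^2+ab\}(1+b/a).$$

Using also $ab\le(a+b)^2/4$, (M1) and (M2), we obtain on $\{a>0\}$

$$
\begin{aligned}
\psi q_0&\le\tfrac12a^2+\tfrac18(a+b)^2\prec1-\varepsilon^2/8,\\
q_\lambda/\psi&\le\tfrac12(2c-b)^2+\tfrac18(a+b)^2\prec1+\tfrac{4}{81}\varepsilon^2-\tfrac18\varepsilon^2\le1-\varepsilon^2/14 .
\end{aligned}
$$

On $\Omega_t$ we have $|S|/14\ge n/15$ and $\Delta\le n\xi^2$. Put $\Psi=\prod_{i\in S}\psi(Y_i,Z_i)$. By (7), both $\mathbb E\,1_{\Omega_t}\Psi$ and $\mathbb E\,1_{\Omega_t}e^{\mathbb S\ell_\lambda}/\Psi$ are at most

$$\exp(n\xi^2-n\varepsilon^2/15)=\exp\big[\{1-4^j(C+4)\}n\xi^2\big].$$

Let $\varphi=1$ if $\Psi>1$ for some center of some shell. Then

$$\mathbb E\,1_{\Omega_t}\varphi\le\sum_{j\ge0}e^{(2-4^{j+1})n\xi^2}\le2e^{-2n\xi^2}.$$

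Since $1-\varphi\le1/\Psi$, the shells contribute at most $e^{-(C+3)n\xi^2}$ to the second expectation, by Fubini's theorem.

Finally, (M1) with $\lambda'=\lambda$ gives $q_\lambda\prec1$. So $\mathbb E\,1_{\Omega_t}e^{\mathbb S\ell_\lambda}\le e^{t^2n\xi^2}\le e^{Cn\xi^2}$ for every $\lambda$. By (A2), the set $\Lambda\setminus\Lambda_N$ contributes at most $e^{-(2+3C)n\xi^2}$. ∎

**Lemma 8.** *Under (A3),*

$$
\Pr\Big(\Omega_t,\ \int e^{\mathbb S\ell_\lambda}\,d\Pi<e^{-(C+2)n\xi^2}\Big)\le2t+e^{-t^2n\xi^2}.
$$

*Proof.* Let $\Pi'$ be the prior conditioned on the set in (A3), and put $F_\lambda=1-t\ell_\lambda+t^2\ell_\lambda^2$. Every real $x$ satisfies $x\le\log(1+x+x^2)+x^2$, because $e^x\le1+x+x^2$ for $x\le1$. Taking $x=-t\ell_\lambda$ and applying Jensen's inequality gives

$$
-t\int\mathbb S\ell_\lambda\,d\Pi'\le\log\int\prod_{i\in S}F_\lambda(Y_i,Z_i)\,d\Pi'+t^2\int\mathbb S\ell_\lambda^2\,d\Pi'.
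$$

By (M3) and (7), the expectation on $\Omega_t$ of the first integral on the right is at most

$$\exp\big[\{(1+t)(t+4t^2)+t^2\}n\xi^2\big]\le\exp\{(t+10t^2)n\xi^2\}.$$

So on $\Omega_t$ its logarithm is at most $(t+11t^2)n\xi^2$, except with probability $e^{-t^2n\xi^2}$. By (5), the second integral is at most $n\xi^2/(2t)$, except with probability $2t$.

When both bounds hold, $-\int\mathbb S\ell_\lambda\,d\Pi'\le(3/2+11t)n\xi^2\le2n\xi^2$. Jensen's inequality and (A3) complete the proof. ∎

**Proof of Theorem 2.** Bound the posterior probability by one on $\Omega_t^c$, on $\{\varphi=1\}$ and on the event in Lemma 8. Elsewhere, the denominator is at least $e^{-(C+2)n\xi^2}$, and Lemma 7 bounds the numerator. The total is at most

$$\Pr(\Omega_t^c)+2e^{-2n\xi^2}+2t+e^{-t^2n\xi^2}+e^{-n\xi^2}+e^{-2Cn\xi^2},$$

which gives (2). Under (B), let $\nu\to\infty$ and then $t\to0$. ∎

## S3 Enabling Lemmas and Proof of Theorem 4

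By (3), $\Pr(\Omega^*)\ge1-nQ_0(\pi>1)\to1$. In this section $f$ is a function of $z$ only. On the line, $\mathrm v(f)$ denotes $\sup|f|$ plus the total variation of $f$.

**Lemma 9.** *There is a random signed measure $\mathbb A$ with $\mathbb E(\mathbb Af)^2\le Kn\|f\|^2$ for all $f$, such that on $\Omega^*$:*

- *$\mathbb G=\mathbb A$ under (D1) or (D3);*
- *$|\mathbb Gf-\mathbb Af|\le D\,\mathrm v(f)$ for all $f$ under (D2).*

*In each case, $\mathbb E\,1_{\Omega^*}(\mathbb G1_J)^2\le KnQ_0(J)$ for every point, interval or cube $J$.*

*Proof.* Put

$$\mathbb A_0f=\sum_i\pi_if(Z_i)1\{\pi_i\le1\}-nQ_0f,\qquad Tf=\sum_i(\delta_i-\pi_i)f(Z_i).$$

On $\Omega^*$ we have $\mathbb G=\mathbb A_0+T$. The variance of $\mathbb A_0f$ is at most $n\|f\|^2$, and its squared mean is at most $n\|f\|^2\cdot nQ_0(\pi>1)$.

Under (D1), take $\mathbb A=\mathbb A_0+1_{\Omega^*}T$. Under (D2), take $\mathbb A=\mathbb A_0$ and sum $Tf$ by parts.

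Under (D3), define $T$ on the whole probability space with $\lfloor V_i\rfloor-\lfloor V_{i-1}\rfloor$ in place of $\delta_i$, and take $\mathbb A=\mathbb A_0+T$. Since $|T1|\le1$, it remains to bound $\mathbb E(Tf)^2$ when $Q_0f=0$.

The coefficient of $f(Z_i)$ in $Tf$ is the fractional part of $V_{i-1}$ minus that of $V_i$. Parseval's identity in $V_0$ gives

$$
\mathbb E(Tf)^2=\sum_\omega\omega^{-2}\,\mathbb E\Big|\sum_je^{\mathrm i\omega(\pi_1+\dots+\pi_{j-1})}(1-e^{\mathrm i\omega\pi_j})f(Z_j)\Big|^2,
$$

where $\omega$ runs over the nonzero real solutions of $e^{\mathrm i\omega}=1$. The same identity for a single unit gives

$$\sum_\omega\omega^{-2}|1-e^{\mathrm i\omega x}|^2=\operatorname{Var}\lfloor V_0+x\rfloor\le x\qquad(x>0).\tag{8}$$

The diagonal terms therefore contribute at most $NP_0\pi f^2=n\|f\|^2$.

Put $\chi_\omega=P_0e^{\mathrm i\omega\pi}$ and $\beta_\omega=P_0(1-e^{\mathrm i\omega\pi})f$. The cross term for $j<l$ has mean $-\beta_\omega^2\chi_\omega^{\,l-j-1}$. Summing the geometric series, the cross terms at frequency $\omega$ total at most $4N|\beta_\omega|^2/|1-\chi_\omega|$. Since $W$ has a density and a positive mean, $|1-\chi_\omega|\ge c\min(\rho|\omega|,1)$ for some $c>0$.

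For $\rho|\omega|>1$, use

$$N|\beta_\omega|^2\le n\|f\|^2\,P_0\big(|1-e^{\mathrm i\omega\pi}|^2/\pi\big).$$

By (8), these frequencies contribute at most $Kn\|f\|^2$.

For $\rho|\omega|\le1$, use $P_0\pi f=0$ to write $\beta_\omega=P_0(1+\mathrm i\omega\pi-e^{\mathrm i\omega\pi})f$. Then $N|\beta_\omega|^2\le n\|f\|^2\omega^4P_0\pi^3$. These frequencies contribute at most

$$Kn\|f\|^2\rho^2\sum_{|\omega|\le1/\rho}|\omega|\le Kn\|f\|^2.$$

The last assertion of the lemma is now immediate, except under (D2) with $nQ_0(J)<1$. In that case the count $\hat n=\mathbb S1_J$ satisfies $\hat n\le|\mathbb A1_J|+1+3D$ on $\Omega^*$. Hence $\hat n^2\le(\mathbb A1_J)^2+2(1+3D)\hat n$, and (5) finishes the proof. ∎

The next lemma records standard properties of normal mixtures. Related approximations appear in Ghosal and van der Vaart (2001).

**Lemma 10.** *Let $L=\log n$ and $R=K_0\sqrt L$, with $K_0$ fixed. There is $c_0>0$ such that the following hold for large $n$, uniformly in $m\in\mathcal M_\tau$.*

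*(i) For real $x$ and complex $w$ with $\max_l|w_l|\le c_0/\sqrt L$, we have $|m(x+w)-m(x)|\le m(x)/10+n^{-6}$.*

*(ii) On $[-R,R]^d$, the density $m$ is within $n^{-3}$ of a polynomial of degree $O(L)$ in each variable.*

*Proof.* Rescale so that $\tau=1$. We have

$$\phi_1(x+w-u)=\phi_1(x-u)\exp\{-w^\top(x-u)-w^\top w/2\}.$$

If $|x-u|\le4\sqrt L$ and $c_0$ is small, the exponential is within $1/10$ of one. Otherwise, both values of $\phi_1$ have modulus at most $n^{-7}$. Integrating over $u$ gives (i).

The function $m$ is entire and is bounded by $e^{2dR^2}$ on the polydisc of radius $2R$. By Cauchy's estimates, its Taylor polynomial of degree less than $r$ in each variable has error at most $K2^{-r}e^{2dR^2}$ on $[-R,R]^d$. This gives (ii). ∎

**Proof of Theorem 4.** We work on $\Omega^*$. Lemma 9 with $f=1$ gives $|S|/n\to1$.

For a density $m$, the function $g=\sqrt{m/m_0}-1$ satisfies $2Q_0g\le-\|g\|^2$. Hence

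$$
\mathbb S\log(m/m_0)\le2\,\mathbb Sg\le2\,\mathbb Gg-n\|g\|^2.\tag{9}
$$

All $O_P$ terms below are uniform in $m$.

**Case (a).** Maximizing (9) over the values of $g$ gives

$$\Delta\le\sum_z\frac{(\mathbb G1_{\{z\}})^2}{nQ_0\{z\}}.$$

This is $O_P(H)$ by Lemma 9.

**Case (b).** Here $\log m_0$ is $B$-Lipschitz. So $\int g'^2$ and $\mathrm v(g)$ are bounded, and $\|\cdot\|$ is equivalent to the Lebesgue $L_2$ norm. Expand $g$ in the cosine basis $(e_j)$; the series converges uniformly. With $k=n^{1/3}$,

$$
(\mathbb Ag)^2\le\sum_{j\ge0}\frac{(\mathbb Ae_j)^2}{1+j^2/k^2}\ \Big(\int g^2+k^{-2}\int g'^2\Big)\le O_P(nk)\,(\|g\|^2+k^{-2}).
$$

Then (9) gives $\Delta=O_P(k+\sqrt{n/k})=O_P(n^{1/3})$.

**Case (c).** As in van de Geer (1993), we pass to $\bar m=(m+m_0)/2\in\mathcal M_\tau$. Put

$$s=\sqrt{\bar m/m_0},\qquad g=s-1,\qquad k=L^d,\qquad\Gamma=\sqrt k+\sqrt n\,\|g\|.$$

Since $m/m_0\le(\bar m/m_0)^2$, inequality (9) gives

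$$
\mathbb S\log(m/m_0)\le4\,\mathbb Gg-2n\|g\|^2.\tag{10}
$$

It suffices to prove that $\mathbb Gg\le O_P(\sqrt k)\,\Gamma$ for those $m$ for which the left side of (10) is nonnegative.

*Step 1: approximation on small cubes.* By (4), we can choose $K_0$ so that $Q_0(Z\notin[-R,R]^d)\le n^{-2}$. Divide $[-R,R]^d$ into $O(k)$ equal cubes $I_j$ with centers $x_j$ and side between $c_0/(2\sqrt L)$ and $c_0/\sqrt L$. Discard the cubes with $m_0(x_j)<n^{-4}$, and let $I$ be the union of the rest.

By Lemma 10(i), $nQ_0(I^c)\to0$. With probability tending to one, no sampled unit lies outside $I$. On that event $\mathbb G(g1_{I^c})\le nQ_0(I^c)$, because $g\ge-1$.

Consider the polydisc of radius $c_0/\sqrt L$ about a retained center $x_j$. There, $\bar m$ and $m_0$ differ from their central values by at most a fifth of those values. So $s$ is analytic on the polydisc, and $|s|/s(x_j)\in[1/2,2]$. Also $s(x_j)\ge2^{-1/2}$.

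Put $n_j=nQ_0(I_j)$, $r_j=\max(0,\lceil\log_2n_j\rceil)$ and $\|g\|_j=\|g1_{I_j}\|$. On $I_j$, let $a$ be the Taylor polynomial of $g$ at $x_j$ of degree less than $r_j$ in each variable. Set $a=0$ on $I_j$ if $r_j=0$, and $a=0$ outside $I$. Cauchy's estimates give

$$
\sup_{I_j}|g-a|\le\frac{K\,s(x_j)}{1\vee n_j}\le\frac{K\big(1+\sqrt{n/n_j}\,\|g\|_j\big)}{1\vee n_j}.\tag{11}
$$

It follows that $\sqrt n\,\|a\|\le K\Gamma$.

Let $\zeta_j=(\mathbb S1_{I_j}+n_j)/(1\vee n_j)$. By (5) and Lemma 9, $\mathbb E\zeta_j\le2$ and $\mathbb E\,1_{\Omega^*}\zeta_j^2\le Kn_j$. Hence

$$
|\mathbb G\{(g-a)1_I\}|\le K\sum_j\zeta_j+K\Big(\sum_j\zeta_j^2/n_j\Big)^{1/2}\sqrt n\,\|g\|\le O_P(\sqrt k)\,\Gamma.\tag{12}
$$

*Step 2: a first bound.* Let $\mathcal P$ be the space of functions that vanish outside $I$ and, on each $I_j$, are polynomials of degree less than $2r_j$ in each variable. Its dimension is $O(k^2)$.

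The density $m_0$ varies by a bounded factor on $I_j$. Expansion in Legendre polynomials therefore gives

$$
\sup_{I_j}|p|\le Kr_j^d\sqrt{n/n_j}\,\|p\|_j\qquad(p\in\mathcal P).\tag{13}
$$

When $d=1$, counting monotone pieces gives

$$\mathrm v(p)\le K\sum_jr_j^2\sqrt{n/n_j}\,\|p\|_j\le K\sqrt{nk}\,\|p\|.$$

Let $\mathcal V\subset\mathcal P$ be a nonrandom subspace. Applying Lemma 9 to an orthonormal basis of $\mathcal V$, we obtain

$$
|\mathbb Gp|\le O_P\big(\sqrt{k+\dim\mathcal V}\big)\sqrt n\,\|p\|\qquad\text{uniformly in }p\in\mathcal V.\tag{14}
$$

With $\mathcal V=\mathcal P$, inequalities (12) and (14) give $\mathbb Gg\le O_P(k)\Gamma$. So $\Gamma=O_P(k)$ whenever the left side of (10) is nonnegative. From now on we consider only such $m$.

*Step 3: cubes with few expected units.* Let $\mathcal H$ be the union of the cubes with $n_j\ge k^6$. Outside $\mathcal H$, the function $a$ is supported on cubes with $1<n_j<k^6$. On these, $\log m_0=-L+O(\log L)$.

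By (4), each ray from the origin meets that region in a set of length $O(\log L)$. There are thus $O(L^{d-1/2}\log L)$ such cubes, and each has $r_j=O(\log L)$. So $a1_{\mathcal H^c}$ lies in a fixed subspace of $\mathcal P$ of dimension $O(k)$. By (14), $\mathbb G(a1_{\mathcal H^c})\le O_P(\sqrt k)\Gamma$.

*Step 4: linearization on the other cubes.* By (13), $\sup_{\mathcal H}|a|\le Kk\cdot k^{-3}\Gamma=O_P(1/k)$. Applying (14) to $\mathcal P$ gives

$$|\mathbb G(a^21_{\mathcal H})|\le O_P(1)\,\Gamma.$$

Put $p=(2a+a^2)1_{\mathcal H}\in\mathcal P$ and $f=(2g+g^2)1_{\mathcal H}=(\bar m/m_0-1)1_{\mathcal H}$. By (11),

$$n\|p-f\|^2\le O_P(1)\sum_{I_j\subset\mathcal H}n_j^{-1}=O_P(k^{-5}).$$

On $\mathcal H$ we have $m_0\ge1/n$. By Lemma 10(ii), $f$ is within $n^{-2}$ of a fixed linear space of dimension $O(k)$. Let $\mathcal V$ be the orthogonal projection of that space onto $\mathcal P$.

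Since $p\in\mathcal P$, its projection $p'$ onto $\mathcal V$ satisfies $\sqrt n\,\|p-p'\|=O_P(k^{-2})$. Also $\sqrt n\,\|p'\|\le\sqrt n\,\|p\|\le O_P(1)\Gamma$. Apply (14) to $p'\in\mathcal V$ and to $p-p'\in\mathcal P$. This gives $|\mathbb Gp|\le O_P(\sqrt k)\Gamma$.

As $2a1_{\mathcal H}=p-a^21_{\mathcal H}$, we conclude that $\mathbb G(a1_{\mathcal H})\le O_P(\sqrt k)\Gamma$. Together with Steps 1 and 3, this proves $\mathbb Gg\le O_P(\sqrt k)\Gamma$. By (10), $\Delta=O_P(k)$. ∎

## S4 Proof of Theorem 6

Theorems 1 and 2 show that (i) implies (ii), and (ii) clearly implies (iii). We show that (iii) fails if (i) does. The prior randomizes over fine bins, a device related to the counterexample of Barron, Schervish and Wasserman (1999).

Suppose that (i) fails for some $\tau<\sigma_Z$. Then there are $\eta>0$ and $T_\nu\to\infty$, with $T_\nu b_\nu=o(n)$, such that $\Pr(\Delta_\tau>T_\nu b_\nu)\ge\eta$ along a subsequence. Define $\xi$ by $8n\xi^2=T_\nu b_\nu$.

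Take $R=K_0\sqrt{\log n}$ with $K_0$ large. By (5), with probability tending to one all sampled $Z_i$ lie in $[-R,R]$, and by assumption $|S|\le2n$.

By Lemma 10(ii) and a volume argument, $\mathcal M_\tau$ contains an $n^{-2}$-net for the uniform norm on $[-R,R]$ with $J$ elements, where $\log J=O(\log^2n)$. Mix each element, with weights $1-1/n$ and $1/n$, with the $\mathrm{normal}(0,R^2)$ density. For large $n$ that density belongs to $\mathcal M_\tau$ and exceeds $1/n$ on $[-R,R]$.

We obtain densities $m_j=\phi_\tau*G_j$, $1\le j\le J$, such that each $m\in\mathcal M_\tau$ satisfies $m_j\ge(1-1/n)m$ on $[-R,R]$ for some $j$. With probability tending to one, therefore,

$$
\max_{1\le j\le J}\mathbb S\log(m_j/m_0)\ge\Delta_\tau-3.\tag{15}
$$

Let the true response be uniform on $[0,1]$ and independent of $Z$. Give the truth prior mass $1-e^{-6n\xi^2}$, and distribute the remaining mass as follows:

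1. Draw $j$ uniformly from $\{1,\dots,J\}$.
2. Divide $[0,1]$ into $\lceil n^3\rceil$ equal bins.
3. Let $\mu(y)$ be constant on each bin, with values drawn independently from $G_j$.
4. Put $q_\lambda(y,z)=\phi_\tau(z-\mu(y))$.

Each $q_\lambda$ is the sample density of a population model with lognormal sizes given $y$. The model is a normal weight model, with $\tau/\sqrt2$ in the role of $\tau$. Conditions (A1)–(A3) hold with $\Lambda_N=\{\lambda_0\}$ and $C=1$.

With probability tending to one, the sampled responses fall in distinct bins. Integrating out the bin values then shows that the posterior odds against $\lambda_0$ equal

$$
e^{-6n\xi^2}\,\frac1J\sum_{j=1}^J\prod_{i\in S}\frac{m_j(Z_i)}{m_0(Z_i)} .
$$

By (15), along the subsequence these odds exceed $e^{2n\xi^2-3}/J$ with probability at least $\eta-o(1)$. This bound tends to infinity because $n\xi^2/\log^2n\to\infty$.

Every alternative has conditional variance $\tau^2\ne\sigma_Z^2$, so by (6) its distance from the truth is bounded away from zero. Hence (iii) fails. ∎
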